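# The Trade-off Surface of a Controlled Queue Has Quasi-Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many policies are needed to describe the optimal trade-off between several costs of a controlled $M/M/1$ queue. Consider $n$ states, a fixed number of actions, and a fixed number $d\ge2$ of expected average costs. The worst-case number of vertices of the trade-off surface is

$$\exp\left(\frac{\ln^2(n/\ln n)}{2\ln\gamma_d}+O(\ln n)\right),\qquad\text{where}\quad \gamma_d^{-\lfloor d/2\rfloor}+\gamma_d^{-\lceil d/2\rceil}=1 .$$

Thus $\gamma_2=2$, and $\gamma_3$ is the golden ratio. In particular, the path of optimal constrained policies introduced by Zadorojniy, Even and Shwartz has worst-case length $n^{(1/2+o(1))\log_2 n}$, and this also holds in the discounted cost model. The growth rate is reflected in computational complexity. Whether one controlled queue dominates another can be decided in time $L^{O(\log L)}$ on inputs of length $L$, but not in time $L^{o(\log L)}$ unless the Exponential Time Hypothesis fails.

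**Keywords:** Constrained Markov Decision Process, Controlled Queues, Parametric Linear Programming, Shadow Vertex Method, Quasi-Polynomial Time.

## 1 Introduction

A controlled queue is usually judged by several costs, such as delay, power and loss. Minimizing one cost under given bounds on the others is a constrained Markov Decision Process (CMDP). We study the problem of describing the solutions for all bounds at once. Its parameters are the number of states $n$, the number of actions $k$, and the number of costs $d$.

For $d=2$, Zadorojniy, Even and Shwartz [15] showed that these solutions form a path $\Gamma^*$ of neighboring policies, and gave an algorithm that follows the path. They left open whether it can be exponentially long. For controlled $M/M/1$ queues they proved $|\Gamma^*|\le nk$ when the second cost is an artificial one, designed for this purpose. Even and Zadorojniy [4] later obtained a faster shadow vertex algorithm for controlled random walks. When the second cost is part of the input, we know of no earlier subexponential upper bound or superpolynomial lower bound for queues.

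Related results do not settle the question. A single CMDP is a linear program, and linear programs can now be solved in strongly polynomial time (see [10] and the algorithm of OpenAI that it accelerates). Trade-off curves can be approximated in polynomial time [3]. Neither fact bounds the size of the exact curve. Sparsity does not bound it either, since a polytope with two variables per inequality can have a planar projection of exponential size [6].

**Contribution.** We determine the worst-case number of vertices of the trade-off surface up to a polynomial factor, for every fixed $d$ and $k$. The upper bound (Theorem 8) holds for all controlled birth-death processes. The lower bound (Theorem 13) holds for $M/M/1$ queues with two actions. When $d$ grows, the answer is $n^{\Theta(d\log n)}$ for $2\le d\le\sqrt n$.

Hence path following takes quasi-polynomial time on a controlled queue for every constraint, and superpolynomial time for some constraints. We also show that other methods cannot avoid this growth. Under the Exponential Time Hypothesis, comparing the trade-off curves of two queues requires quasi-polynomial time, although the answer is a single bit (Theorem 16).

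The closest analogue is the parametric shortest path problem, which has $n^{\Theta(\log n)}$ breakpoints in the worst case by results of Gusfield [7] and Carstensen [2]. Our lower bound shares with Carstensen's the plan of placing a small gadget between two recursive instances. Our upper bound drops one equation from a system and counts along the remaining curve, in the spirit of Khovanskii's method [9].

**Organization.** Sec. 2 contains the definitions. In Sec. 3 we represent a queue by a scalar recursion that we call a cascade. Sec. 4 and 5 prove the upper and lower bounds. Sec. 6 deals with computational complexity. We close with the limits of the results.

## 2 Background

### 2.1 Controlled Queues with Several Costs

A *controlled birth-death process* has states $\{0,\dots,n-1\}$ and a set $U$ of $k\ge2$ actions. Under action $u$, state $i$ moves to $i+1$ with probability $q(i,u)>0$ (if $i<n-1$) and to $i-1$ with probability $p(i,u)>0$ (if $i>0$). Otherwise it stays at $i$. As in [15], the process is a *controlled $M/M/1$ queue* if $q(i,u)$ is a constant $q$.

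Each pair $(i,u)$ has a cost vector $c(i,u)\in\mathbb R^d$. Let $C(\pi)\in\mathbb R^d$ denote the expected average cost of a policy $\pi$. The cost vectors of all stationary policies form a polytope $Q$, namely the convex hull of those of the deterministic policies [1]. We use the expected average cost model unless stated otherwise.

**Definition 1** *A point of $Q$ is an* efficient vertex *if it is the unique minimizer over $Q$ of $w\cdot z$ for some $w>0$. Let $V_d(n,k)$ denote the maximum number of efficient vertices of a controlled birth-death process with at most $n$ states.*

By changing signs of costs, $Q$ has at most $2^dV_d(n,k)$ vertices in all.

**The path $\Gamma^*$.** For $d=2$, $|\Gamma^*|$ counts the deterministic policies that minimize $C_1$ subject to $C_2=\alpha$, for some $\alpha$. Under the uniqueness assumption of [15], these policies correspond to the vertices on the lower boundary of $Q$. Thus $|\Gamma^*|$ is at least the number of efficient vertices, and at most $4V_2(n,k)$. Uniqueness can be obtained by an arbitrarily small perturbation [15, Lemma 3], which does not decrease the number of efficient vertices.

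### 2.2 The Growth Rate

Let $a=\lfloor d/2\rfloor$ and $b=\lceil d/2\rceil$. Let $\gamma=\gamma_d>1$ solve $\gamma^{-a}+\gamma^{-b}=1$. For $d=2,3,4,5$ its values are $2$, $(1+\sqrt5)/2$, $\sqrt2$ and $1.3247\ldots$. Define

$$\tau_0=\log_\gamma(n/\ln n),\qquad \Phi_d(n)=\gamma^{\tau_0^2/2}=\exp\left(\frac{\ln^2(n/\ln n)}{2\ln\gamma}\right).$$

Constants in $O(\cdot)$ may depend on $d$ and $k$, unless they are called absolute.

## 3 Cascades

Let $\Theta$ denote the $d$-dimensional affine space of points $\theta=(w,g)\in\mathbb R^d\times\mathbb R$ with $\sum_jw_j=1$. Gradients are taken in $\Theta$.

**Definition 2** *A* cascade *of length $N\ge0$ is a function $F=y_N$ on $\Theta$ given by a recursion*

$$y_0=\ell_0,\qquad y_i=\min_{u\in U}\{r_{iu}\,y_{i-1}+\ell_{iu}\}\quad(1\le i\le N),$$

*where $\ell_0,\ell_{iu}$ are affine functions and the* slopes *$r_{iu}$ are positive. Step $i$ is called* gate *$i$, and $y_{i-1}$ is its* input.

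A *selection* $\pi$ chooses an action at every gate of a cascade, or of a family of cascades. Using these actions instead of the minima gives affine functions $y_i^\pi$ and $F^\pi$. Since slopes are positive, $F=\min_\pi F^\pi$, and so $F$ is concave. Moreover, $F^\pi(\theta)=F(\theta)$ if and only if $\pi$ attains the minimum at every gate. In this case $\pi$ is *optimal* at $\theta$.

**Proposition 1** *For every controlled birth-death process there is a cascade $F$ of length $n$, whose selections are the deterministic policies, such that each $F^\pi$ is a positive multiple of $w\cdot C(\pi)-g$.*

**Proof:** Formally set $p(0,u)=q(n-1,u)=1$. Let $Y_n=0$,

$$Y_i=\min_u\frac{w\cdot c(i,u)-g+q(i,u)Y_{i+1}}{p(i,u)},$$

and $F=Y_0$. The stationary distribution $\rho$ of $\pi$ satisfies $\rho(i)q(i,\pi(i))=\rho(i+1)p(i+1,\pi(i+1))$ for $i<n-1$. Backward induction gives

$$\rho(i)\,p(i,\pi(i))\,Y_i^\pi=\sum_{j\ge i}\rho(j)\big(w\cdot c(j,\pi(j))-g\big).$$

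Take $i=0$. ■

Although a queue is a single cascade, both of our bounds are proved for systems of $d$ cascades.

**Definition 3** *A common zero $\theta$ of cascades $F_1,\dots,F_d$ is* regular *if the optimal selection $\pi$ at $\theta$ is unique and the gradients of $F_1^\pi,\dots,F_d^\pi$ are linearly independent.*

A regular zero is determined by its selection. It persists under small changes of the coefficients.

The *size* of a cascade is its length plus one. Let $X(\nu_1,\dots,\nu_d)$ denote the maximum number of regular zeros of $d$ cascades with sizes $\nu_1,\dots,\nu_d$.

## 4 The Upper Bound

### 4.1 Cutting a Cascade at a Tie

Consider cascades $F_1,\dots,F_s$, where $s<d$, and a selection $\pi$. For a gate $i$ and an action $u\ne\pi(i)$, the *slack* is the affine function $r_{iu}y_{i-1}^\pi+\ell_{iu}-y_i^\pi$. The *cell* of $\pi$ is the polyhedron on which all $F_j^\pi$ vanish and all slacks are nonnegative. It consists of the common zeros at which $\pi$ is optimal.

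The family is in *general position* if the slopes at each gate are distinct and the following holds for every $\pi$. Among the functions $F_j^\pi$ and the slacks, every $d$ have independent gradients, and no $d+1$ have a common zero.

**Proposition 2** *General position can be obtained by an arbitrarily small change of the coefficients.*

**Proof:** First make the slopes distinct. Fix $\pi$. We can prescribe the functions $F_j^\pi$ arbitrarily by choosing the initial functions $\ell_0$. We can then prescribe the slacks arbitrarily by choosing the functions $\ell_{iu}$ with $u\neq\pi(i)$. Hence the condition for $\pi$ holds outside a proper algebraic set. There are finitely many selections. ■

The next lemma uses the fact that a tie between two actions determines both the input and the output of a gate.

**Lemma 3** *Let $F_1,\dots,F_s$ be in general position, with at least $d-s$ gates in total. Then every nonempty cell has a vertex. Let $\theta$ be a vertex of a cell, and let $T_i$ be the set of actions attaining the minimum of gate $i$ at $\theta$. Then:*

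*(i) $\sum_i(|T_i|-1)=d-s$, and $\theta$ lies in at most $2^{d-s}$ cells.*

*(ii) $\theta$ is a regular zero of a system of $d$ cascades that depends only on the sets $T_i$ with $|T_i|\ge2$. Their lengths are those of the pieces left after deleting the tied gates, together with zeros.*

**Proof:** Some $d$ of the functions defining a cell have independent gradients, so a nonempty cell has a vertex. Exactly $d$ of these functions vanish there, and $d-s$ of them are slacks. The number of optimal selections at $\theta$ is $\prod_i|T_i|\le2^{d-s}$. This proves (i).

Consider a gate with $T_i=\{u_1,\dots,u_m\}$, where $m\ge2$. For $h\ge2$, actions $u_1$ and $u_h$ give the same value exactly when $y_{i-1}$ equals the affine function

$$t_h=\frac{\ell_{iu_h}-\ell_{iu_1}}{r_{iu_1}-r_{iu_h}}.$$

Delete the gate. End the piece before it with the output $y_{i-1}-t_2$, absorbing $-t_2$ into the last step of that piece. Start the piece after it with the initial function $r_{iu_1}t_2+\ell_{iu_1}$. Add the functions $t_2-t_h$, for $3\le h\le m$, as cascades of length zero. This increases the number of cascades by $m-1$. Doing so at all tied gates gives $d$ cascades.

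They all vanish at $\theta$. Every remaining gate has the same input at $\theta$ as before, so it has a unique minimizing action.

Let $\pi$ be the optimal selection at $\theta$ that chooses $u_1$ at each tied gate. Suppose that the $d$ new affine functions given by $\pi$ vanish at a point $\theta'$. By induction along each original cascade, the functions $F_j^\pi$ and the $d-s$ slacks of the tied actions vanish at $\theta'$. Hence $\theta'=\theta$, and the $d$ new gradients are independent. ■

**Lemma 4** *If $n\ge d$, then $V_d(n,k)\le(2nk^2)^{d-1}\max\{X(\nu):\sum_j\nu_j\le n+d\}$.*

**Proof:** A process with fewer than $d$ states has at most $k^{d-1}$ deterministic policies, so assume that there are at least $d$ states. Let $F$ be the cascade of Proposition 1.

For each efficient vertex $z$, choose a weight vector $w$ as in Definition 1, with $\sum_jw_j=1$. The function $F(w,\cdot)$ changes sign at $g=w\cdot z$, and every optimal selection there has cost vector $z$. After a small perturbation into general position, there is still a zero nearby whose optimal selections are among these. Thus there are at least as many nonempty cells as efficient vertices.

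Apply Lemma 3 with $s=1$. The ties at a vertex are described by $d-1$ triples, each consisting of a gate and two actions. So at most $(nk^2)^{d-1}$ systems arise, each of total size at most $n+d$. Each vertex lies in at most $2^{d-1}$ cells. ■

### 4.2 Discarding the Longest Cascade

A *position* is a list of integers $\nu_1\ge\dots\ge\nu_d\ge1$. A *move* chooses $j\ge2$ and $1\le i<\nu_j$. It deletes $\nu_1$, replaces $\nu_j$ by the two entries $i$ and $\nu_j-i$, and sorts the list. A position with no moves is *terminal*. A *play* is a sequence of moves that ends in a terminal position.

**Lemma 5** *If $\nu$ is terminal, then $X(\nu)\le2$. Otherwise*

$$X(\nu)\le2k^2\sum_{\text{moves }\nu\to\nu'}X(\nu').\tag{1}$$

**Proof:** Take $F_1,\dots,F_d$ with $X(\nu)$ regular zeros. Since regular zeros persist, we may assume that $F_2,\dots,F_d$ are in general position.

Each regular zero lies in a cell of $F_2,\dots,F_d$, and this cell is contained in a line. On this line $F_1$ is concave, and its derivative at a regular zero is nonzero. Hence each cell contains at most two regular zeros, whatever the length of $F_1$.

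If $\nu$ is terminal, there is only one cell. Otherwise apply Lemma 3 with $s=d-1$. There are at most twice as many nonempty cells as vertices. At each vertex exactly two actions tie, at some gate $i$ of some $F_j$. Given the gate and the two actions, the vertex is a regular zero of a fixed system whose sizes result from the move $(j,i)$. Since $4\binom k2\le2k^2$, Eq. 1 follows. ■

Each move removes at least a $1/d$ fraction of the total size. The next lemma gives the exact rate of decrease.

**Definition 4** *A nonincreasing sequence of positive integers $S_0,\dots,S_\tau$ is* admissible *if $S_t\ge S_{t+a}+S_{t+b}$ for $0\le t\le\tau$, where $S_t=0$ for $t>\tau$.*

**Lemma 6** *In a play with $\tau$ moves, let $S_t$ be the sum of the entries after $t$ moves. Then $S_0,\dots,S_\tau$ is admissible.*

**Proof:** For $t<\tau$, the largest entry after $t$ moves is $z_t=S_t-S_{t+1}$. The required inequality is trivial if $t+b>\tau$. Otherwise let $\nu$ be the position after $t$ moves.

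A move touches two entries. So, for $j<b$, one of $\nu_1,\dots,\nu_{2j+1}$ is still present after $j$ more moves. Thus $z_{t+j}\ge\nu_{2j+1}$, and also $z_{t+j}\ge\nu_{2j+2}$ if $j<a$. Summing over the odd and the even indices gives

$$S_t\le\sum_{j<b}z_{t+j}+\sum_{j<a}z_{t+j}=(S_t-S_{t+b})+(S_t-S_{t+a}).\qquad■$$

### 4.3 Counting the Plays

For $d=2$, the following count is essentially Mahler's count of partitions into powers of two [11].

**Lemma 7** *Every admissible sequence with $S_0\le2n$ has $\tau=O(\log n)$. There are at most $n^{O(1)}\Phi_d(n)$ such sequences.*

**Proof:** The nonnegative integers $e_t=S_t-S_{t+a}-S_{t+b}$, for $0\le t\le\tau$, determine the sequence. In the sum $\sum_t\gamma^te_t$, the coefficient of $S_t$ vanishes for $t\ge b$, by the definition of $\gamma$. Therefore

$$\sum_{t=0}^\tau\gamma^te_t\le\sum_{t<b}\gamma^tS_t=O(n).$$

Since $e_\tau\ge1$, we get $\gamma^\tau=O(n)$.

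Fix $\tau$. The unit cubes $e+[0,1)^{\tau+1}$ are disjoint. They lie in the simplex $\{x\ge0:\sum_t\gamma^tx_t\le Cn\}$, for a constant $C$. Its volume is

$$\frac{(Cn)^{\tau+1}}{(\tau+1)!\,\gamma^{\tau(\tau+1)/2}}.$$

The series for $e^{\ln n}$ gives $(\tau+1)!\ge(\ln n)^{\tau+1}/n$. So the volume is at most $n^{O(1)}\gamma^{\tau\tau_0-\tau^2/2}\le n^{O(1)}\gamma^{\tau_0^2/2}$. Now sum over $\tau$. ■

**Theorem 8** *For fixed $d,k\ge2$, we have $V_d(n,k)\le n^{O(1)}\Phi_d(n)$. For all $n\ge d\ge2$ and $k\ge2$, we have $V_d(n,k)\le(nk)^{O(d\log n)}$, with an absolute constant.*

**Proof:** By Lemma 4 it suffices to bound $X(\nu)$ when $\sum_j\nu_j\le n+d$. By Lemma 5, $X(\nu)$ is at most the sum of $2(2k^2)^\tau$ over the plays from $\nu$, where $\tau$ is the number of moves in the play.

At most $d^{3\tau}$ plays share a sequence $S_0,\dots,S_\tau$. Indeed, the terminal position is $(S_\tau-d+1,1,\dots,1)$. To undo a move, name the ordered pair of entries that it created, merge them, insert the entry $S_t-S_{t+1}$, and name the index $j$. Lemmas 6 and 7 now give the first bound.

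For the second bound, note that $S_{t+1}\le(1-1/d)S_t$ and $S_\tau\ge d$. Hence $\tau\le d\ln(1+n/d)$. Every position has at most $n$ moves. ■

### 4.4 The Discounted Cost Model

With a discount factor $\beta\in(0,1)$, the vector $C(\pi)$ is $1-\beta$ times the expected discounted cost from a fixed initial state.

**Theorem 9** *For fixed $k$ and every $\beta$, a discounted controlled $M/M/1$ queue with two costs has at most $n^{O(1)}\Phi_2(n)$ efficient vertices. The bound does not depend on $\beta$.*

**Proof:** Consider scalar costs $c(i,u)$ that are affine in a parameter $\lambda$. Let $\kappa=\beta/(1-\beta)$. The optimal values $v_i(\lambda)$ are concave in $\lambda$. They are the unique solution of

$$v_i=\min_u\{c(i,u)+\kappa q(v_{i+1}-v_i)-\kappa p(i,u)(v_i-v_{i-1})\},\tag{2}$$

where terms for missing transitions are omitted. Let $N(n)$ be the maximum number of linear pieces of any $v_i$ in a queue with at most $n$ states. Taking $w=(1-\lambda,\lambda)$ shows that $N(n)$ bounds the number of efficient vertices.

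A small perturbation does not decrease the number of pieces. So we may assume that the $p(i,u)$ are distinct in each state $i\ge1$. We may also assume that, for every deterministic policy, the slack in Eq. 2 of every unused action is a nonconstant function of $\lambda$.

At a breakpoint, two actions $u,u'$ tie in some state $i$. If $i=0$, a given pair ties for at most one $\lambda$. If $i\ge1$, the tie gives $v_i-v_{i-1}=t(\lambda)$, for an affine function $t$ determined by $i,u,u'$. Substitute $t$ for this difference in Eq. 2, and use action $u$ in state $i$. The equations split into those of a queue on the states below $i$ and those of a queue on the remaining states. Denote their optimal values by $v^-$ and $v^+$. The breakpoint is a zero of

$$H=v_i^+-v_{i-1}^--t.$$

At every zero of $H$, the vectors $v^-$ and $v^+$ together form the value of a policy that uses $u$ in state $i$ and has zero slack for $u'$. Hence $H$ has finitely many zeros. On each linear piece of the term of $H$ that comes from the shorter queue, $H$ is convex or concave. So $H$ has at most $2N(\min\{i,n-i\})$ zeros. We conclude that $N(1)\le k$ and

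$$N(n)\le3k^2\sum_{1\le j\le n/2}N(j)\qquad(n\ge2).$$

Unrolling gives a sum of terms $k(3k^2)^\tau$ over sequences with $S_0=n$, $S_t\ge2S_{t+1}$ and $S_\tau=1$. Apply Lemma 7 with $d=2$. ■

## 5 The Lower Bound

We run the moves of Sec. 4.2 backwards. Two cascades are joined through a gadget, and a slightly different copy of the result takes the place of the discarded cascade.

### 5.1 Simple Cascades

**Definition 5** *A cascade is* simple *if it has the form*

$$y_0=\ell_0,\qquad y_i=\ell_i+\min\{r_iy_{i-1},\,r_i'y_{i-1}\},\qquad 0<r_i<r_i',$$

*where the coefficient of $g$ is negative in $\ell_0$ and nonpositive in every $\ell_i$.*

A simple cascade $F$ is strictly decreasing in $g$. For each $w$ it has exactly one zero, which we denote by $g_F(w)$. Its optimal selection is unique exactly when no gate has input zero.

**Notation.** Let $F[z]$ denote the result of adding $z$ to $\ell_0$. It is strictly increasing in $z$. If $F$ and $G$ are simple, then $F[G]$ is simple, and its length is the sum of their lengths. Suppose that $F$ has a unique optimal selection at $\theta$. Then $F[z]=F+Kz$ near $\theta$ for small $z$, where $K$ is the product of the selected slopes. We call $K$ the *gain* of $F$ at $\theta$.

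**Lemma 10** *Let $F$ be a simple cascade of length $N$ in which every $\ell_i$ has a negative coefficient of $g$. There is a controlled $M/M/1$ queue with $N+1$ states and two actions such that each $F^\pi$ is a positive multiple of $w\cdot C(\pi)-g$.*

**Proof:** Since $\sum_jw_j=1$, we can write $\ell_i=t_i(w\cdot c_i-g)$ with $t_i>0$. Give state $N-i$ the cost vector $c_i$. For $i\ge1$, give state $N-i+1$ the service probabilities $qt_i/(rt_{i-1})$, where $r\in\{r_i,r_i'\}$. The two actions in state $0$ are identical. Choose $q$ small enough for the transition probabilities to be valid.

We have $F^\pi=\sum_ix_i(w\cdot c_i-g)$, where $x_i$ is $t_i$ times the product of the slopes selected at gates $i+1,\dots,N$. If $r$ is selected at gate $i$, then $x_{i-1}/x_i=rt_{i-1}/t_i$. These are the balance equations of the queue. So $x_i$ is proportional to the stationary probability of state $N-i$. ■

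Every simple cascade satisfies the hypothesis after we subtract $\xi g$ from each $\ell_i$, for an arbitrarily small $\xi>0$.

### 5.2 Multiplying the Zeros

**The gadget.** Fix slopes $0<s_0<\dots<s_m$, where $m\ge1$. Let $\kappa_0=0$ and $\kappa_h=\kappa_{h-1}+h(s_h-s_{h-1})$. Let $\mu=\frac18\min_h(s_h-s_{h-1})$. For $\delta>0$ define

$$\varphi^\pm(y)=\min_{0\le h\le m}\big\{s_hy+\delta(\kappa_h\pm(-1)^h\mu)\big\}.$$

**Proposition 11** *(i) $\varphi^+(y)=\varphi^-(y)$ exactly when $y=-h\delta$ for some $h\in\{1,\dots,m\}$. This point is not a breakpoint of either function, and their slopes there are $s_{h-1}$ and $s_h$, in some order.*

*(ii) If $A$ is a simple cascade, then $\varphi^\pm(A)$ is a simple cascade with $m$ more gates. The input of a new gate vanishes only when $A$ equals a breakpoint of $\varphi^\pm$.*

**Proof:** Lines $h-1$ and $h$ meet at a positive distance of at most $\delta/4$ from $-h\delta$. The meeting points for $\varphi^+$ and $\varphi^-$ are symmetric about $-h\delta$. Hence all $m+1$ lines appear in both functions, in order. Where the two functions use the same index, they differ by $\pm2\mu\delta$. Between their $h$-th breakpoints, their difference is affine and vanishes only at $-h\delta$. This proves (i).

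For (ii), let $b_1>\dots>b_m$ be the breakpoints of one of the functions. Put $f_1(y)=\min\{s_0(y-b_1),s_1(y-b_1)\}$. For $h\ge2$, put $f_h=\min\{z,(s_h/s_{h-1})z\}$, where $z=f_{h-1}-f_{h-1}(b_h)$. This gate multiplies the slope to the left of $b_h$ by $s_h/s_{h-1}$. So $f_m$ is the required function, up to an additive constant. ■

Let $\Theta_+=\{\theta\in\Theta:w\ge0\}$. A system of $d$ simple cascades is *clean* if each of its common zeros in $\Theta_+$ is regular and has $w>0$. From now on we consider only zeros in $\Theta_+$.

**Lemma 12** *Let $A,B,F_3,\dots,F_d$ be clean. For all sufficiently small $\delta$, the system*

$$B[\varphi^+(A)],\quad B[\varphi^-(A)],\quad F_3,\dots,F_d$$

*is clean. It has exactly one zero for each pair $(\theta,h)$, where $\theta$ is a zero of the old system and $1\le h\le m$. The gains of the two new cascades at this zero are $K_AK_Bs_{h-1}$ and $K_AK_Bs_h$, in some order. Here $K_A,K_B$ are the gains of $A,B$ at $\theta$.*

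**Proof:** Since $B[z]$ is strictly increasing in $z$, the two new cascades can agree only where $\varphi^+(A)=\varphi^-(A)$. By Proposition 11, the new zeros are the solutions, for some $h$, of

$$A=-h\delta,\qquad B[\varphi^+(-h\delta)]=0,\qquad F_3=\dots=F_d=0.\tag{3}$$

The number $\varphi^+(-h\delta)$ is proportional to $\delta$, and the set $\{\theta\in\Theta_+:|A|\le1\}$ is compact. Hence, as $\delta\to0$, all solutions of Eq. 3 approach zeros of the old system.

Near an old zero, the functions $A,B,F_3,\dots,F_d$ are affine coordinates, and $B[z]=B+K_Bz$. So Eq. 3 has exactly one solution there for each $h$. At this solution $w>0$, and no gate has input zero. The gradients of the new cascades are $\nabla B+K_Bs\nabla A$, for $s=s_{h-1}$ and $s=s_h$. They span the same plane as $\nabla A$ and $\nabla B$, so the zero is regular. The gains follow by multiplying slopes. ■

### 5.3 The Construction

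**Theorem 13** *For fixed $d\ge2$, there are controlled $M/M/1$ queues with at most $n$ states, two actions, and at least $n^{-O(1)}\Phi_d(n)$ efficient vertices. For $2\le d\le\sqrt n$ and large $n$, there are such queues with $n^{\Omega(d\log n)}$ efficient vertices, with an absolute constant. Both claims also hold with a discount factor sufficiently close to $1$.*

**Proof:** Start with the list of affine functions $w_j-1/d-g$, for $1\le j\le d$. This is a clean system with one zero. In stage $t=1,\dots,\tau$, remove the first two cascades from the list, apply Lemma 12 with $m=m_t$, and append the two new cascades. The final system $F_1,\dots,F_d$ is clean and has $\prod_tm_t$ zeros.

Number the cascades in order of creation. Stage $t$ uses numbers $2t-1$ and $2t$, which were created in stages $t-b$ and $t-a$. (A nonpositive stage indicates an initial cascade.) So the length $L_t$ of the cascades created in stage $t$ satisfies

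$$L_t=L_{t-a}+L_{t-b}+m_t,\qquad L_t=0\ \text{ for }t\le0.\tag{4}$$

We now turn the system into one queue. Put $G_1=F_1$ and $G_j=F_j[\min\{G_{j-1},2G_{j-1}\}]$. Near each zero of the system, use $F_1,\dots,F_d$ as coordinates. Make the first $d-1$ coordinates small and positive, and choose the last so that $G_d=0$. This gives a zero of $G_d$ with $w>0$ and a unique optimal selection. A regular zero is determined by its selection, so different zeros of the system give different selections.

These properties survive the small perturbation needed for Lemma 10. In the resulting queue, each of these selections is strictly better than all others for some $w>0$. Thus the queue has at least $\prod_tm_t$ efficient vertices. It has at most $d(1+\max_tL_t)$ states.

For the first claim, let $m_t=\lfloor\gamma^t\rfloor$. Eq. 4 gives $L_t\le t\gamma^t$ by induction. Take the largest $\tau$ with $d(1+\tau\gamma^\tau)\le n$. Then $\tau=\tau_0+O(1)$, and

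$$\prod_tm_t\ge2^{-\tau}\gamma^{\tau(\tau+1)/2}\ge n^{-O(1)}\Phi_d(n).$$

For the second claim, let $j=\lfloor\frac12\log_2(n/d)\rfloor$, $m_t=2^j$ and $\tau=aj$. Eq. 4 gives $L_t+2^j\le2^{j+\lceil t/a\rceil}$ for $t\ge1$. So there are at most $d4^j\le n$ states and at least $2^{aj^2}$ efficient vertices.

Finally, as $\beta\to1$, the discounted cost vector of each deterministic policy tends to its average cost vector. Strict optimality is therefore preserved. ■

**Corollary 14** *For fixed $d,k\ge2$, we have $\ln V_d(n,k)=\ln\Phi_d(n)+O(\ln n)$. For controlled $M/M/1$ queues, the worst-case length of $\Gamma^*$ is $n^{(1/2+o(1))\log_2n}$ in both cost models, where the discount factor is part of the instance.*

## 6 Computational Complexity

In this section $d$ is fixed, the data are rational, and $L$ denotes the input length in bits.

### 6.1 Quasi-Polynomial Algorithms

A queue with polytope $Q$ *dominates* a queue with polytope $Q'$ if $Q'\subseteq Q+\mathbb R^d_{\ge0}$. This means that every constraint on the costs of the form $C\le z$ that the second queue can meet, the first can meet as well. By convex separation, it is equivalent to $\min_Qw\cdot z\le\min_{Q'}w\cdot z$ for all $w\ge0$.

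**Proposition 15** *For controlled birth-death processes, one can list the vertices of $Q$, and decide dominance, in time $L^{O(\log L)}$.*

**Proof:** Maintain a nonempty set $W$ of vertices of $Q$, and compute inequalities that describe its convex hull. This takes time polynomial in $|W|$ and $L$. Test each inequality on $Q$ by linear programming over occupation measures, breaking ties lexicographically in the costs. Either all inequalities hold, or a new vertex is found. Theorem 8 bounds the number of rounds. For dominance, test each vertex of $Q'$ by one more linear program. ■

As in [14], this minimizes any efficiently computable quasi-concave function of the costs, because such a function attains its minimum at a vertex. Examples are the product of mean power and mean queue length, and the variance-penalized cost of [5]. Over general polytopes, minimizing a product of two positive linear functions is NP-hard [12].

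### 6.2 A Matching Lower Bound

The Exponential Time Hypothesis (ETH) states that, for some $\epsilon>0$, 3-SAT with $N$ variables cannot be solved in time $2^{\epsilon N}$. By the sparsification lemma [8] and the textbook reduction, ETH implies that Subset Sum with $N$ numbers of $O(N)$ bits cannot be solved in time $2^{o(N)}$. We split an instance into about $\sqrt N$ groups, a standard device for quasi-polynomial lower bounds (cf. [13]).

**Theorem 16** *Unless ETH fails, dominance cannot be decided in time $L^{o(\log L)}$. This holds for controlled $M/M/1$ queues with two actions and two costs.*

**Proof:** Take a Subset Sum instance with target $T$. Split its numbers into $\tau=\lceil\sqrt N\rceil$ groups of at most $\tau$ numbers each. In time $2^{O(\tau)}$ we construct two queues such that the first dominates the second if and only if the instance has no solution. An $L^{o(\log L)}$ algorithm would then solve Subset Sum in time $2^{o(\tau^2)}=2^{o(N)}$.

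*Encoding the subsets.* Let $M=2^{\tau+2}$. For group $t$, let $x_1<\dots<x_J$ be its distinct subset sums, so that $J\le2^\tau$. Let $z^t_0<\dots<z^t_{2J-1}$ be the sequence

$$Mx_1-1,\ Mx_1+1,\ Mx_2-2,\ Mx_2+2,\ \dots,\ Mx_J-J,\ Mx_J+J.$$

A sum of two consecutive terms equals either $2Mx_j$ or $M(x_j+x_{j+1})-1$. For a vector $h=(h_1,\dots,h_\tau)$ of positive indices, put

$$\Sigma(h)=\sum_t\big(z^t_{h_t-1}+z^t_{h_t}\big).$$

Since $\tau<M$, this is divisible by $M$ only if all its summands are of the first kind. Hence the instance has a solution if and only if $\Sigma(h)=2MT$ for some $h$.

*Storing the sums in the gains.* Let $R=2\tau\max|z^t_j|$ and $\varepsilon=1/(4R^2)$. Run the $\tau$ stages in the proof of Theorem 13 with $d=2$, using in stage $t$ the slopes $s_j^t=1+\varepsilon2^{t-\tau}z^t_j$. We obtain a clean system $A,B$ of length $2^{O(\tau)}$, with exactly one zero for each $h$.

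By Lemma 12, stage $t$ squares the product of the two gains and multiplies it by $s^t_{h_t-1}s^t_{h_t}$. So the final product of the gains at zero $h$ is

$$\Pi(h)=\prod_t\big(s^t_{h_t-1}s^t_{h_t}\big)^{2^{\tau-t}}.$$

This is a product of factors $1+\varepsilon_i$ with $\sum_i\varepsilon_i=\varepsilon\Sigma(h)$ and $\sum_i|\varepsilon_i|\le\varepsilon R\le1$. Therefore

$$|\Pi(h)-1-\varepsilon\Sigma(h)|\le(\varepsilon R)^2=\varepsilon/4.$$

Put $\Pi^*=1+2\varepsilon MT$ and $P(h)=(\Pi(h)-\Pi^*)^2-\varepsilon^2/4$. Then $P(h)<0$ if $\Sigma(h)=2MT$, and $P(h)>0$ otherwise.

*The two queues.* Let $Z[z]=B[A[z]]$. For $\eta\ge0$ define the simple cascades

$$G=Z\big[Z[\min\{A,3A\}]\big],\qquad G_\eta=Z\big[Z[2A+\eta]-2\eta\Pi^*\big]+\eta\big((\Pi^*)^2-\varepsilon^2/4\big).$$

We have $G_0\ge G$, with equality exactly where $A=0$. Where $A=0$ we have $Z[0]=B$, so by monotonicity $G=Z[B]$ has the sign of $B$. It follows that on the compact curve $\{\theta\in\Theta_+:G=0\}$, the function $G_0$ is nonnegative and vanishes exactly at the common zeros of $A$ and $B$.

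Near zero $h$, we have $Z[z]=Z[0]+\Pi(h)z$ for small $z$. Hence, in a fixed neighborhood of this zero and for small $\eta$,

$$G_\eta=G_0+\eta P(h).$$

Take a sufficiently small $\eta>0$. If the instance has a solution, then $G_\eta$ is negative somewhere on the curve. Otherwise it is positive on the whole curve. Thus

$$\Delta=\min\{g_{G_\eta}(w)-g_G(w):w\ge0,\ w_1+w_2=1\}$$

is negative in the first case and positive in the second. Its sign survives the perturbation by a small $\xi$. Lemma 10 then turns $G$ and $G_\eta$ into the required queues, because $g_F(w)$ is the optimal weighted cost of the queue obtained from $F$.

*Precision.* It remains to choose $\delta$ in each stage, and then $\eta$ and $\xi$. When $\delta$ is about to be chosen, every function $y_i^\pi$ of the new cascades is affine in the three variables $(w_1,g,\delta)$. Let $\Lambda$ bound the bit lengths of their coefficients and of all products of selected slopes.

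The conclusions of Lemma 12 that we use depend only on which sign patterns these functions and $w_1,w_2$ take on $\Theta$. The values of $\delta$ at which a given pattern occurs form an interval. By Cramer's rule, its nonzero endpoints exceed $2^{-c\Lambda}$ in absolute value, for an absolute integer constant $c$. So $\delta=2^{-c\Lambda}$ is sufficiently small. The same argument applies to $\eta$.

Each choice multiplies $\Lambda$ by a constant, and each gadget adds $2^{O(\tau)}$ to it. After $\tau+1$ choices we still have $\Lambda=2^{O(\tau)}$.

Finally, $\Delta$ is attained at a breakpoint or an endpoint, so $|\Delta|\ge2^{-O(\Lambda)}$. The perturbation by $\xi$ moves the zero of each $G^\pi(w,\cdot)$ and $G_\eta^\pi(w,\cdot)$ by at most $\xi2^{O(\Lambda)}$. Hence $\xi=2^{-O(\Lambda)}$ suffices, and the whole construction takes time $2^{O(\tau)}$. ■

## 7 Discussion

The upper bound rests on two properties of a queue: its value is concave in the weights, and a tie separates the states on its two sides. The second property is lost when there are two states per level, as a standard folding example shows. Let $A_0=2\lambda-1$, $B_0=0$, and

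$$A_{t+1}=\tfrac12(A_t+B_t)-4^{-t-1},\qquad B_{t+1}=\min\{A_t,B_t\}.$$

These are the optimal values of a finite horizon MDP. Since $A_{t+1}-B_{t+1}=\frac12|A_t-B_t|-4^{-t-1}$, the difference $A_t-B_t$ changes sign $2^t$ times on $[0,1]$. So $B_{t+1}$ has at least $2^t$ breakpoints.

Two questions remain open. First, our discounted upper bound covers only $M/M/1$ queues with two costs. With more costs, or with controlled arrivals, we have proved only the lower bound in that model. Second, Theorem 16 concerns dominance. We do not know whether the product and variance objectives of Sec. 6.1 also require quasi-polynomial time.

## References

[1] E. Altman, *Constrained Markov decision processes*, Chapman & Hall/CRC, 1999.

[2] P.J. Carstensen, *The complexity of some problems in parametric linear and combinatorial programming*, Ph.D. thesis, University of Michigan, 1983.

[3] K. Chatterjee, *Markov decision processes with multiple long-run average objectives*, Proceedings of FSTTCS, 2007.

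[4] G. Even and A. Zadorojniy, *Strong polynomiality of the Gass-Saaty shadow-vertex pivoting rule for controlled random walks*, Annals of Operations Research **201** (2012), 159–167.

[5] J.A. Filar, L.C.M. Kallenberg, and H.-M. Lee, *Variance-penalized Markov decision processes*, Mathematics of Operations Research **14** (1989), 147–161.

[6] B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi, *Large shadows from sparse inequalities*, arXiv:1308.2495, 2013.

[7] D. Gusfield, *Sensitivity analysis for combinatorial optimization*, Ph.D. thesis, University of California, Berkeley, 1980.

[8] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, Journal of Computer and System Sciences **63** (2001), 512–530.

[9] A.G. Khovanskii, *Fewnomials*, American Mathematical Society, 1991.

[10] Y. Li, J. Tang, and C. Fang, *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*, arXiv:2612.15390, 2026.

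[11] K. Mahler, *On a special functional equation*, Journal of the London Mathematical Society **15** (1940), 115–123.

[12] T. Matsui, *NP-hardness of linear multiplicative programming and related problems*, Journal of Global Optimization **9** (1996), 113–119.

[13] N. Megiddo and U. Vishkin, *On finding a minimum dominating set in a tournament*, Theoretical Computer Science **61** (1988), 307–316.

[14] E. Nikolova, J.A. Kelner, M. Brand, and M. Mitzenmacher, *Stochastic shortest paths via quasi-convex maximization*, Proceedings of ESA, 2006.

[15] A. Zadorojniy, G. Even, and A. Shwartz, *A strongly polynomial algorithm for controlled queues*, Mathematics of Operations Research **34** (2009), 992–1007.
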